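# Exact Qualitative Probabilities Are Semi-Tractable: Two-Sided Rules and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt and Pearl showed that system-$Z^+$ is semi-tractable: a base of $n$ if-then rules can be compiled with $O(n^2\log n)$ propositional satisfiability tests. Their rules give only lower bounds on firmness. We ask what happens when firmness is given exactly, or within an interval. Using a recent algorithm for max-norm contractions, we show that consistency can be decided, and the least admissible ranking computed, in polynomial time with satisfiability tests, even with bounds written in binary. For Horn rules with literal consequents, this gives polynomial time outright. A second procedure uses only $O(n^2\log n)$ tests, at the price of exponential work between them. We then consider adding any finite set of shift-invariant, Presburger-definable forms of statement about ranks. If every form is closed under minimum, least rankings exist and semi-tractability persists. Otherwise least rankings can fail to exist, consistency is NP-complete even when all tests are Horn, and deterministic procedures that see the formulas only through conjunctive tests need exponentially many of them.

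## 1 Introduction: Lower Bounds, Exact Strengths and Base Rates

Suppose that flightless birds are unusual, while wingless birds are very rare, and so are winged things that cannot fly. It follows that few winged things are birds. If many were, the flightless birds, most of which have wings, would supply too many exceptions to the last rule.

This argument concerns only orders of magnitude, so it should be available in the calculus of rankings, where $\kappa(\varphi)=k$ means that $P(\varphi)$ is of order $\varepsilon^k$. Call

$$\kappa(\varphi\wedge\neg\psi)-\kappa(\varphi\wedge\psi)$$

the *firmness* of the rule $\varphi\to\psi$. Give the rules $b\to f$, $b\to w$ and $w\to f$ firmness exactly 1, 3 and 3. Every model of $b\wedge\neg f$ violates one of the last two rules, so

$$\kappa(b)+1=\kappa(b\wedge\neg f)\ \ge\ \min[\kappa(b)+3,\ \kappa(w)+3].$$

Hence $\kappa(b)\ge\kappa(w)+2$, as expected.

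System-$Z^+$ [12] does not draw this conclusion. It rests on two principles:

1. The strength of a rule bounds its firmness from below.
2. Among the rankings that respect these bounds, the least one is adopted.

In the example it sets $\kappa(b)=0$ and returns firmness 3 for "birds fly." The information that this rule is *weak* cannot be expressed.

The restriction to lower bounds is also what drives the algorithm of [12]. It makes consistency independent of the strengths, and it allows priorities to be settled one at a time. With exact strengths, the rank of an exception feeds back into the rank of the normal case. Consistency also depends on the numbers: adding $w\to b$ makes our example inconsistent, although the same four rules are consistent when each has firmness 1. So does tractability survive when strengths are read exactly, and how much more can be said about ranks before it is lost?

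The first contribution of this paper is to show that it survives (Section 3). Rules with two-sided bounds can be compiled in polynomial time, given satisfiability tests, and each query then takes $O(\log n)$ tests. The proof reduces compilation to a fixed-point problem whose polynomial solvability is a recent result that we quote (Theorem 3.1). We also show, without that result, that $O(n^2\log n)$ tests suffice if the work between tests is not counted.

The second contribution is a dichotomy (Section 4). For finite sets of shift-invariant, Presburger-definable statement forms added to these rules, *consistency is semi-tractable precisely when Principle 2 can always be applied*. Section 4.4 discusses earlier work, and Section 5 summarizes the results.

## 2 Preliminary Definitions: The Ranking $\kappa^\circ$

A *ranking* $\kappa$ assigns non-negative integers to the worlds of a finite propositional language, and assigns 0 to at least one. The rank of a formula is the least rank of its models. Inequalities, minima and floors of vectors are coordinatewise, $x+t$ adds the scalar $t$ to every coordinate, and $\|\cdot\|$ is the max-norm.

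**Definition 2.1 (Rules)** A *two-sided rule* $\varphi\xrightarrow{[a,b]}\psi$ requires the firmness of $\varphi\to\psi$ to lie in $[a,b]$. Here $a\in\mathbb Z\cup\{-\infty\}$, $b\in\mathbb Z\cup\{\infty\}$ and $a\le b$. If $a=b=d\ge1$, the rule is *exact* and is written $\varphi\xrightarrow{=d}\psi$.

A rule of strength $\delta$ in [12] has the interval $[\delta+1,\infty]$. A negated conditional has the interval $[-\infty,0]$. The requirement $\kappa(\neg\phi)=J\ge1$, made by a type-J report, is the rule $\top\xrightarrow{=J}\phi$.

**Definition 2.2 (Forms)** A *form* is a relation $R\subseteq\mathbb Z^k$, $k\ge1$, that is first-order definable in $(\mathbb Z,+,<)$ and shift-invariant: $x\in R$ iff $x+1\in R$. It is *min-closed* if $x,y\in R$ implies $\min(x,y)\in R$. The *statement* $R(\beta_1,\dots,\beta_k)$ requires $(\kappa(\beta_1),\dots,\kappa(\beta_k))\in R$.

Shift-invariance means that a statement concerns ratios of probabilities. A rule is a statement with a binary min-closed form, applied to $\varphi\wedge\psi$ and $\varphi\wedge\neg\psi$. Other min-closed forms are $2x_1\ge x_2+x_3$ and $x_1>\operatorname{median}(x_2,x_3,x_4)$. The forms $x_1\ne x_2$, $x_1-x_2\in\{1,3\}$ and $x_1-x_2=x_3-x_4$ are not min-closed.

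Fix a finite, possibly empty, set $\Gamma$ of forms. A *base* $\Delta$ consists of $n\ge1$ statements, each a two-sided rule or a statement with its form in $\Gamma$. Its *size* is $n$ plus the binary length of the bounds in its rules. A ranking that satisfies every statement is *admissible*, and $\Delta$ is *consistent* if one exists.

The formulas to which the statements apply are the *events* $\alpha_1,\dots,\alpha_N$. We list them with repetition, so each index belongs to one statement and $N=O(n)$. Events are required to be satisfiable. For rules this loses nothing: a rule with an unsatisfiable event is either vacuous or contradictory, and this can be checked in advance.

**Definition 2.3 (Semi-tractability)** A *test* asks whether a conjunction of events and negated events is satisfiable. A task is *semi-tractable* if a deterministic procedure that sees the formulas only through tests performs it in time polynomial in the size of $\Delta$, each test counting as one step.

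A rule is *Horn* if its antecedent is a conjunction of atoms and its consequent is a literal. For such rules every test is a Horn formula, so semi-tractable tasks take polynomial time.

The *profile* of $\kappa$ is the vector $(\kappa(\alpha_1),\dots,\kappa(\alpha_N))$. In the other direction, for $z\in\mathbb R^N$ put

$$\kappa_z(\omega)=\max\big(\{0\}\cup\{z_j:\omega\models\alpha_j\}\big).\tag{1}$$

For $t\ge0$ and any formula $\phi$,

$$\kappa_z(\phi)\le t\quad\text{iff}\quad\phi\wedge\bigwedge_{j:\,z_j>t}\neg\alpha_j\ \text{ is satisfiable}.\tag{2}$$

Say that $x\in\mathbb Z^N$ *tolerates* the index $i$ if $\alpha_i\wedge\bigwedge_{j:\,x_j>x_i}\neg\alpha_j$ is satisfiable. Let $K$ be the set of integer vectors that tolerate every index and satisfy the relation of every statement. Let $K_+$ be its set of non-negative members. Note that $K$ is shift-invariant.

**Lemma 2.4** *The profile of an admissible ranking lies in $K_+$. If $x\in K$ has least coordinate 0, then $\kappa_x$ is an admissible ranking with profile $x$. Thus $\Delta$ is consistent iff $K\ne\emptyset$.*

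*Proof.* A lowest model of $\alpha_i$ satisfies no event of higher rank, which proves the first claim. For the second, Eq. 1 gives $\kappa_x(\alpha_i)\ge x_i$, and Eq. 2 with toleration gives equality. Since some $x_i$ is 0, some world has rank 0. ∎

**Lemma 2.5** *From the size of $\Delta$ one can compute an integer $U\ge1$ of polynomial length such that, if $K\neq\emptyset$, then $K$ meets $[0,U]^N$, and every finite maximum or minimum of $x_i-x_j$ over $K$ lies in $[-U,U]$.*

*Proof.* By Presburger's quantifier elimination, each form in $\Gamma$ is a fixed Boolean combination of linear inequalities and congruences. Toleration depends only on the weak order of the coordinates. Fix that order, the truth values of the inequalities, and the residues in the congruences, using one extra variable per congruence. This expresses $K$, and likewise $K_+$, as a finite union of projections of the solution sets of integer programs of polynomial size. A feasible integer program has a solution of polynomial length, and any finite optimum has polynomial length [15, Section 17.1]. ∎

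Next we identify the coordinates of a vector that must rise. Let $i$ belong to a statement with form $R$, and let $\hat x$ be the tuple of coordinates of $x$ belonging to that statement. Call $i$ *pressed* at $x$ if no tuple of $R$ is at least $\hat x$ and agrees with $\hat x$ at $i$. Put

$$V(x)=\{i: i\text{ is pressed at }x\text{, or }x\text{ does not tolerate }i\}.$$

Being pressed is a single comparison for a rule, and a fixed Presburger condition for a form in $\Gamma$. So $V(x)$ can be computed in polynomial time with $N$ tests.

**Lemma 2.6** *Suppose that all forms in $\Gamma$ are min-closed. Then:*

1. *$V(x+1)=V(x)$.*
2. *If $x\le y$, $x_i=y_i$ and $i\in V(x)$, then $i\in V(y)$.*
3. *$V(x)=\emptyset$ iff $x\in K$.*

*Proof.* Part 1 is immediate. In part 2, passing from $x$ to $y$ can only add conjuncts to the toleration formula for $i$, and can only remove tuples that witness that $i$ is not pressed. For part 3, a member of $K$ clearly has $V(x)=\emptyset$. Conversely, if no index of a statement is pressed, take one witness for each index. Their minimum is $\hat x$, so $\hat x\in R$. ∎

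**Theorem 2.7** *If all forms in $\Gamma$ are min-closed and $\Delta$ is consistent, then $K_+$ has a least element $x^\circ\le U$, and $\kappa^\circ=\kappa_{x^\circ}$ is the pointwise least admissible ranking.*

*Proof.* Let $x,y\in K_+$. By Lemma 2.6(2), an index in $V(\min(x,y))$ would belong to $V(x)$ or $V(y)$. So $K_+$ is min-closed and has a least element $x^\circ$, which is at most $U$ by Lemma 2.5. By shift-invariance its least coordinate is 0, so $\kappa^\circ$ is admissible. Any admissible $\kappa$, with profile $x$, satisfies $\kappa\ge\kappa_x\ge\kappa^\circ$. ∎

For the rules of [12], $\kappa^\circ$ is therefore the ranking $\kappa^+$.

## 3 Plausible Conclusions: Computing the Least Profile

Throughout this section all forms in $\Gamma$ are min-closed. The vector $x^\circ$ plays the part of the priorities $Z^+$. Once it is known, $\kappa^\circ(\phi)$ is found by binary search over $t\in\{0,x_1^\circ,\dots,x_N^\circ\}$ in Eq. 2. This takes $O(\log n)$ tests with $\phi$ as an extra conjunct, as in [12, Lemma 3.2].

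To find $x^\circ$, one could start at 0 and repeatedly apply

$$F(x)=x+\mathbf 1_{V(x)},\tag{3}$$

where $\mathbf 1_S$ is the indicator vector of $S$. This can take exponentially many steps. We instead turn $F$ into a contraction and use the following result.

**Theorem 3.1 (OpenAI; see [9, Sections 3.4 and 4] and [14, Lemma 4])** *Let $f:[0,1]^N\to[0,1]^N$ satisfy $\|f(z)-f(z')\|\le(1-\eta)\|z-z'\|$. Suppose that an oracle evaluates $f$ at rational points, with rational answers of polynomial length. Then a point within distance $\tau$ of the fixed point of $f$ can be found deterministically in time polynomial in $N$, $\log(1/\eta)$ and $\log(1/\tau)$.*

Set $\eta=1/(16NU)$ and $\tau=1/(16N)$. For real $z$ define

$$v(z)=\int_0^1\mathbf 1_{V(\lfloor z+\theta\rfloor)}\,d\theta,\qquad f(z)=(1-\eta)\,(z+v(z)).\tag{4}$$

**Procedure Least_rank**

**Input:** A base $\Delta$. **Output:** $x^\circ$, or "inconsistent."

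1. Compute $U$, $\eta$ and $\tau$.
2. Apply Theorem 3.1, rescaled to the cube $[0,1/\eta]^N$, to find $z$ within $\tau$ of the fixed point of $f$.
3. Let $x=\lfloor z+\frac12\rfloor$. If $V(x)=\emptyset$, return $x$. Otherwise return "inconsistent."

**End Procedure**

Lemma 3.2 justifies Step 2, and Lemma 3.3 justifies Step 3.

**Lemma 3.2** *The map $f$ is monotone, contracts distances by the factor $1-\eta$, and maps $[0,1/\eta]^N$ into itself. At a rational point it can be evaluated exactly in polynomial time with at most $N(N+1)$ tests. Moreover, $\|v(z)-v(z')\|\le2\|z-z'\|$.*

*Proof.* First, $F$ is monotone. Let $x\le y$. If $x_i<y_i$, then $F_i(x)\le x_i+1\le F_i(y)$. If $x_i=y_i$, use Lemma 2.6(2).

Since $\int_0^1\lfloor z+\theta\rfloor\,d\theta=z$, the map

$$\bar F(z)=z+v(z)=\int_0^1F(\lfloor z+\theta\rfloor)\,d\theta$$

is also monotone. The integrand in Eq. 4 has period 1 in $\theta$, so $\bar F(z+t)=\bar F(z)+t$ for all real $t$. Applying $\bar F$ to $z\le z'+\|z-z'\|$, and to the symmetric inequality, shows that $\bar F$ does not increase distances. Both Lipschitz bounds follow.

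The cube is preserved because $0\le v\le1$ and $(1-\eta)(1/\eta+1)\le1/\eta$. Finally, $\lfloor z+\theta\rfloor$ is constant on each of at most $N+1$ subintervals of $[0,1)$, determined by the fractional parts of $z$. One evaluation of $V$ per subinterval suffices. ∎

**Lemma 3.3** *If $\Delta$ is consistent and $z$ is within $\tau$ of the fixed point $z^f$ of $f$, then $\lfloor z+\frac12\rfloor=x^\circ$.*

*Proof.* We have $f(0)\ge0$ and $f(x^\circ)=(1-\eta)x^\circ\le x^\circ$. So $f$ preserves the box $[0,x^\circ]$, which therefore contains $z^f$. The fixed-point equation gives

$$v(z^f)=\frac{\eta}{1-\eta}\,z^f\le2\eta U=\frac1{8N},$$

and hence $v(z)\le1/(4N)$. Summing over the coordinates, the set of $\theta\in[0,1)$ with $V(\lfloor z+\theta\rfloor)\ne\emptyset$ has measure at most $1/4$.

Take any $\theta\in[\tau,1-\tau)$ outside this set. Then $\lfloor z+\theta\rfloor$ belongs to $K$ and lies between 0 and $x^\circ$, so it equals $x^\circ$. Thus $\{\theta\in[0,1):\lfloor z+\theta\rfloor=x^\circ\}$ has measure at least $3/4-2\tau>1/2$. This set is an interval, so it contains $1/2$. ∎

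**Theorem 3.4** *If all forms in $\Gamma$ are min-closed, then deciding consistency and computing $x^\circ$ are semi-tractable. In particular, both take polynomial time for two-sided Horn rules with bounds in binary.*

*Proof.* The running time follows from Theorem 3.1 and Lemmas 2.5 and 3.2. If $\Delta$ is consistent, Step 3 returns $x^\circ$ by Lemma 3.3. Otherwise $K$ is empty and Step 3 reports inconsistency. ∎

A more cautious reasoner may want to know what holds in *all* admissible rankings. For numerical probabilities, even consistency is NP-complete for clauses with two literals [11]. For ranks, the tight bounds are semi-tractable.

**Corollary 3.5** *Let $\Delta$ be consistent, with min-closed forms, and let $\phi\wedge\sigma$ and $\phi\wedge\neg\sigma$ be satisfiable. The firmness of $\phi\to\sigma$, over all admissible rankings, ranges over an interval of integers. Computing its possibly infinite endpoints is semi-tractable, with these two formulas counted as events.*

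*Proof.* Add the vacuous rule $\phi\xrightarrow{[-\infty,\infty]}\sigma$. By Lemma 2.4, the possible values are those of a difference $x_i-x_j$ over $K$. Suppose that $x,y\in K$ give values $d<d'$, and shift them so that $x_j=y_j=0$. For $0\le t\le d'-d$, the vector $\min(x+t,y)\in K$ gives the value $d+t$.

The upper endpoint is at least $d$ iff adding $\phi\xrightarrow{[d,\infty]}\sigma$ preserves consistency. By Lemma 2.5, it is infinite if this holds for $d=U+1$. Otherwise binary search finds it. The lower endpoint is symmetric. ∎

The polynomial in Theorem 3.1 has a large degree. If only tests are counted, however, two-sided rules meet the bound proved in [12] for one-sided rules.

**Theorem 3.6** *For a base of $n$ two-sided rules, consistency can be decided and $x^\circ$ computed with at most $4n^2\log_2(2n+2)+6n$ tests, whatever the bounds. The remaining work is $n^{O(n)}$ times a polynomial in the size of the base.*

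*Proof.* Here $N=2n$. Each index $i$ has a partner $i'$ in the same rule. The rules amount to inequalities $x_i\ge x_{i'}+w_i$, with $w_i\in\mathbb Z\cup\{-\infty\}$. For real $z$, put

$$G_i(z)=\max[\kappa_z(\alpha_i),\ z_{i'}+w_i].$$

The map $G$ is monotone, does not increase distances, and satisfies $G(\lfloor z+\theta\rfloor)=\lfloor G(z)+\theta\rfloor$ for $\theta\in[0,1)$. An integer vector $x$ lies in $K_+$ iff $G(x)\le x$. Let $z^g$ be the fixed point of the contraction $g=(1-\eta)G$.

*Rounding.* Suppose that $\Delta$ is consistent. As in Lemma 3.3, $0\le z^g\le x^\circ$ and $G(z^g)\le z^g+1/(8N)$. For all $\theta\in[0,1)$ outside a set of measure at most $1/8$, adding $1/(8N)$ to $z^g+\theta$ changes none of its floors. For those $\theta$, the vector $\lfloor z^g+\theta\rfloor$ lies in $K_+$ and is at most $x^\circ$, so it equals $x^\circ$. The interval argument of Lemma 3.3 gives $x^\circ=\lfloor z^g+\frac12\rfloor$.

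*Candidates.* Whether or not $\Delta$ is consistent, each $G_i(z^g)$ equals one of $0,z^g_1,\dots,z^g_N$, or equals $z^g_{i'}+w_i$ with $w_i$ finite. Selecting one such expression for each $i$, and multiplying by $1-\eta$, defines an affine contraction. Let $C$ be the set of fixed points of these contractions. Then $z^g\in C$ and $|C|\le(N+2)^N$. No tests are needed to list $C$.

*Halving.* By linear programming, find $q$ minimizing $\sum_{c\in C}\|c-q\|$. Let $s_i=1$ if $g_i(q)>q_i$, and $s_i=-1$ otherwise. By Eq. 2, each sign costs at most one test. Keep a candidate $c$ if $c=q$, or if

$$s_i(c_i-q_i)>0\quad\text{for every }i\text{ with }|c_i-q_i|=\|c-q\|.$$

The point $z^g$ is kept, because $\|g(q)-z^g\|<\|q-z^g\|$ unless $q=z^g$.

Now move $q$ to $q+\lambda s$, for small $\lambda>0$. Its distance to each kept candidate other than $q$ falls by $\lambda$, and no distance rises by more than $\lambda$. By the choice of $q$, at most $|C|/2+1$ candidates are kept.

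After $\lceil N\log_2(N+2)\rceil$ rounds, at most two candidates remain. Round them and check membership in $K_+$, using at most $2N$ tests. If neither passes, $\Delta$ is inconsistent. Otherwise the least one that passes is $x^\circ$. The total is at most $N(\lceil N\log_2(N+2)\rceil+2)$ tests. ∎

## 4 Networks, Switches, and the Limits of Tractability

We first show that very simple exact rules can express arbitrary systems of inequalities built from minimum and constants. We then combine such systems with a form that is not min-closed to obtain Boolean negation.

### 4.1 Exact Inheritance Networks

A *network* is a set of exact rules, each with an atom as antecedent and a literal as consequent. Its tests consist of Horn clauses with at most two literals. A *min-system* is a finite set of inequalities over integer variables,

$$y_p\ge\min(y_q+c,\ y_{q'}+c'),\qquad p\notin\{q,q'\}.\tag{5}$$

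The two terms may coincide. The condition on $p$ loses no generality, since $y_p$ on the right can be replaced by a new variable constrained to be at least $y_p$.

Let $W$ bound the absolute values of the constants, let $B\ge0$ be an integer, and put $D=B+W+1$. Take an atom $p$ for each variable $y_p$. For each inequality, take three new atoms $u,u',e$ and six rules:

$$\begin{aligned}&p\xrightarrow{=1}u,&&u\xrightarrow{=D}e,&&u\xrightarrow{=D-c}\neg q,\\&p\xrightarrow{=1}u',&&u'\xrightarrow{=D}\neg e,&&u'\xrightarrow{=D-c'}\neg q'.\end{aligned}\tag{6}$$

**Lemma 4.1** *If $\kappa$ is admissible for this network, then $y_p=\kappa(p)$ solves the min-system. Conversely, let $y$ be a solution with values in $[M,M+B]$, where $M\ge D+W$. Then some admissible $\kappa$ has $\kappa(p)=y_p$ for all $p$, and gives rank 0 to the world in which every atom is false.*

*Proof.* An exact rule $\varphi\xrightarrow{=d}\psi$ implies $\kappa(\varphi\wedge\neg\psi)=\kappa(\varphi)+d$. Therefore

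$$\kappa(u\wedge\neg e)=\kappa(u)+D=\kappa(u\wedge q)+c\ge\kappa(q)+c,$$

and likewise $\kappa(u'\wedge e)\ge\kappa(q')+c'$. A lowest model of $p$ satisfies both $u$ and $u'$, so it satisfies $u\wedge\neg e$ or $u'\wedge e$. This proves Eq. 5.

For the converse, identify a world with its set of true atoms. For each inequality write $m=y_q+c$ and $m'=y_{q'}+c'$. Both $m-D$ and $m'-D$ lie in $[0,M)$.

Define $S_p$ to consist of $p$ and, for each inequality with $y_p$ on the left, its atoms $u,u'$, together with its atom $e$ if $y_p<m$. Thus $e\notin S_p$ implies $y_p\ge m$, and $e\in S_p$ implies $y_p\ge m'$. Give $\emptyset$ rank 0. For every variable and every inequality, assign the following ranks.

| World | Rank | World | Rank |
|---|---|---|---|
| $S_p$ | $y_p$ | $\{p\}$, if different from $S_p$ | $y_p+1$ |
| $\{u,e\}$ | $m-D$ | $\{u'\}$ | $m'-D$ |
| $\{u\}$ | $m$ | $\{u',e\}$ | $m'$ |
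| $S_q\cup\{u,e\}$ | $y_q$ | $S_{q'}\cup\{u'\}$ | $y_{q'}$ |

All other worlds receive a rank higher than any listed. Every listed world containing $p$ either is $\{p\}$, or includes $S_p$ and has rank $y_p$. So $\kappa(p)=y_p$, and the rules with antecedent $p$ hold.

Fix an inequality. The listed worlds containing its atom $u$ are the three shown explicitly and those including $S_p$. The latter have rank $y_p\ge M$, omit $q$, and agree with $S_p$ on $e$. Hence

$$\kappa(u\wedge e)=\kappa(u\wedge\neg q)=m-D,\qquad\kappa(u\wedge\neg e)=m,\qquad\kappa(u\wedge q)=y_q.$$

Both rules with antecedent $u$ therefore hold. The same argument, with $e$ and $\neg e$ exchanged, applies to $u'$. ∎

A solvable min-system with $r$ variables has a solution whose values span at most $rW$. Indeed, whenever two consecutive values differ by more than $W$, all values above the gap can be lowered by 1. Taking $B=rW$ gives the following.

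**Corollary 4.2** *Solvability of a min-system reduces to consistency of a network with six rules per inequality.*

Up to a change of sign, solvability of min-systems is the max-atom problem [3], which encodes mean-payoff games [1, 2]. So a polynomial procedure for exact rules, even for networks alone, must also solve those games in polynomial time. This explains the appeal to a tool as strong as Theorem 3.1.

### 4.2 Forms That Are Not Min-Closed

In this subsection we write $p$ for $y_p$.

**Lemma 4.3** *Let $R$ be a form that is not min-closed. There is a min-system which, together with one constraint of form $R$, has these properties for three of its variables $o,p,\bar p$:*

1. *No solution has both $p\le o$ and $\bar p\le o$.*
2. *Some solution has $(p,\bar p)=(o,o+1)$, and some solution has $(p,\bar p)=(o+1,o)$.*

We call this system a *switch*.

*Proof.* Choose $\xi,\zeta\in R$ with $\min(\xi,\zeta)\notin R$. The tuple $\min(\xi+d,\zeta)$ equals $\xi+d$ for very negative $d$, and $\zeta$ for very positive $d$. In both cases it lies in $R$. Let $d_-$ be the largest negative integer, and $d_+$ the smallest positive integer, for which it lies in $R$.

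With new variables $s,t,r_1,\dots,r_k$, impose

$$r_l=\min(s+\xi_l,\ t+\zeta_l)\quad(1\le l\le k),\qquad(r_1,\dots,r_k)\in R,$$

$$s\ge o+d_-+1,\qquad t\ge o,\qquad p\ge s-d_++1,\qquad\bar p\ge t.$$

Each equation amounts to three inequalities of the type in Eq. 5. By shift-invariance, the first line permits $s-t=d_-$ and $s-t=d_+$, and forbids every value strictly between them.

If $p\le o$, then $s-t\le d_+-1$. If $\bar p\le o$, then $s-t\ge d_-+1$. This proves part 1. For part 2, take $(s,t)=(o+d_-+1,\ o+1)$ and $(s,t)=(o+d_+,\ o)$, respectively. The first choice is valid because $d_+-d_-\ge2$. ∎

### 4.3 Complexity Analysis

**Theorem 4.4** *Let $\Gamma$ be a finite set of forms, and consider bases made of two-sided rules and statements with forms in $\Gamma$.*

*If every form in $\Gamma$ is min-closed, then every consistent base has a least admissible ranking. Deciding consistency and computing the profile of that ranking are semi-tractable.*

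*Otherwise, all of the following hold, even if all rules are exact and their firmness is bounded by a constant depending on $\Gamma$:*

1. *Some consistent base has no least admissible ranking.*
2. *Consistency is NP-complete, even for networks together with statements about atoms.*
3. *Any deterministic procedure that sees the formulas only through tests needs $2^{\Omega(n)}$ tests to decide consistency in the worst case, regardless of its running time.*

*Proof.* The min-closed case is Theorems 2.7 and 3.4. So let $R\in\Gamma$ fail to be min-closed.

Take $m$ switches $(o,p_i,\bar p_i)$ that share only $o$. A *choice* is a set $T$ containing exactly one member of each pair $\{p_i,\bar p_i\}$. By Lemma 4.3, each choice has a solution in which the members of $T$ equal $o$ and their partners equal $o+1$. All values in these solutions lie within a constant distance of $o$. We can therefore fix constants $B$, $M$ and $M_0$ such that Lemma 4.1 applies to all of them with $o=M_0$.

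Let $\Delta_m$ be the resulting network, together with the $m$ statements of form $R$ about its atoms. It has $O(m)$ statements and bounded firmness.

*Part 1.* Add $\top\xrightarrow{=M_0}\neg o$ to $\Delta_1$. Every admissible ranking now has $\kappa(o)=M_0$. By Lemma 4.1, one of them has $\kappa(p_1)=M_0$ and another has $\kappa(\bar p_1)=M_0$. A least ranking would put both at or below $M_0$, contrary to Lemma 4.3.

*Part 2.* A certificate of consistency is a vector in $K\cap[0,U]^N$ together with a model of each toleration formula. So the problem is in NP, by Lemmas 2.4 and 2.5.

For hardness, take a 3-CNF formula and identify its literals with the $p_i,\bar p_i$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add to the switches a variable $y$ and the inequalities

$$o\ge\min(\ell_1,y),\qquad y\ge\min(\ell_2,\ell_3).$$

In any solution, the literals with value at most $o$ meet every clause and contain no complementary pair. Conversely, a satisfying assignment is a choice, and its solution extends by $y=\min(\ell_2,\ell_3)$. Lemma 4.1 now gives a base that is consistent iff the formula is satisfiable.

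*Part 3.* Take a new atom $h$. In $\Delta_m$, conjoin $h$ to every antecedent and to every event of an $R$-statement. Add the rules

$$p_i\xrightarrow{=1}h,\qquad\bar p_i\xrightarrow{=1}h\quad(1\le i\le m),\qquad(h\wedge o)\vee(\neg h\wedge\gamma)\xrightarrow{=1}h.$$

The formula $\gamma$ will be one of

$$\gamma_0=\bigvee_i(p_i\wedge\bar p_i),\qquad\gamma_T=\gamma_0\vee\bigwedge_{p\in T}p\quad(T\text{ a choice}).$$

With $\gamma_0$ the base is inconsistent. A lowest model of $\neg h\wedge\gamma_0$ would have rank $\kappa(h\wedge o)+1$ and satisfy some $p_i\wedge\bar p_i$. Then $\kappa(h\wedge p_i)$ and $\kappa(h\wedge\bar p_i)$ would both be at most $\kappa(h\wedge o)$. This is impossible, because $\kappa(\cdot\mid h)$ is admissible for $\Delta_m$.

With $\gamma_T$ the base is consistent. On the $h$-worlds, use the ranking that Lemma 4.1 gives for the choice $T$. Among the $\neg h$-worlds, give the world $T$ rank $M_0+1$ and all others rank $M_0+2$.

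We claim that each test distinguishes $\gamma_0$ from at most one $\gamma_T$. The models of a test in which $h$ is true do not depend on $\gamma$. With $h$ false, the test reduces to a contradiction, or to $L$, $L\wedge\gamma$ or $L\wedge\neg\gamma$. Here $L$ is a consistent conjunction of literals over the atoms $p_i,\bar p_i$. Only two cases can distinguish the formulas.

- Suppose that $L\wedge\gamma_T$ is satisfiable and $L\wedge\gamma_0$ is not. Then $L$ negates a member of every pair and no member of $T$. This determines $T$.
- Suppose that $L\wedge\neg\gamma_0$ is satisfiable and $L\wedge\neg\gamma_T$ is not. Then the set of positive atoms of $L$ contains no pair and includes $T$. So it equals $T$.

A procedure that makes fewer than $2^m$ tests on the base with $\gamma_0$ therefore receives identical answers on some base with $\gamma_T$. It errs on one of the two. ∎

### 4.4 Relation to Earlier Work

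Eiter and Lukasiewicz [10] determined the complexity of system-$Z^+$ and enlarged its tractable cases, with strengths read as lower bounds. Booth and Paris [6] extended rational closure to negated conditionals without numerical strengths. Tan [16] added other constraints to system-$Z^+$ and derived a unique minimal ranking from closure under minimum, the argument used in Theorem 2.7. Bourne and Parsons [7] read strengths exactly, but select rankings by maximum entropy, an approach that is NP-hard already for Horn rules (see [12]). We know of no earlier semi-tractability result for exact or interval strengths.

In constraint satisfaction, Jeavons and Cooper [13] showed that max-closed relations form a maximal tractable class over finite ordered domains. Bodirsky, Martin and Mottet [5] classified the constraint languages definable from the order of the integers. Bodirsky and Mamino [4] placed tropically convex semilinear constraints in NP ∩ coNP. These are the closest relatives of Theorem 4.4. They concern explicitly listed constraints on numerical variables. Here the ranks are also tied together by the logic of exponentially many worlds, which is accessible only through tests.

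Theorem 3.1 comes from OpenAI's recursive price search, as presented and refined by Comin [9], who also reports Fearnley's treatment of general contractions. The averaging in Eq. 4 is the Lovász extension, and discounting is a standard device for games [17]. In Theorem 3.6, halving a set of candidate fixed points follows Chen, Li and Yannakakis [8]. Candidates indexed by selections are used for nested fixpoints in [18], and the choice of $q$ resembles the choice of prices in [9].

## 5 Conclusions

The semi-tractability of system-$Z^+$ does not depend on reading strengths as lower bounds. Exact strengths, intervals and negated conditionals can be combined in one base. Consistency, the least ranking, and tight bounds over all admissible rankings can then be computed in polynomial time with satisfiability tests. Among finite extensions by shift-invariant Presburger forms, three properties coincide: closure under minimum, existence of least rankings, and semi-tractability of consistency.

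The polynomial procedure is not yet practical, since the bound of [9] on oracle calls has an exponent of about 38.5. The procedure with $O(n^2\log n)$ tests does exponential work between them. We have not determined whether a single procedure can achieve both polynomial time and that number of tests.
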